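# A Memoryless Bellman Equation for Rabin Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning (RL) handles an ω-regular objective by turning the acceptance condition of an automaton into rewards. Rabin conditions resist this treatment. They admit positional optimal strategies, yet Hahn et al. proved that they have, in general, no memoryless reward translation for a convex aggregator. The standard translations enlarge the state space, by a factor that is linear in the number of Rabin pairs for Markov decision processes and factorial for stochastic games. We ask whether the obstacle remains when a reward may depend on the learner's own estimate of the value that follows it.

It does not. For every Rabin condition we give a single scalar, monotone Bellman equation on the unenlarged product, for turn-based stochastic games as well as Markov decision processes. For small values of a hyperparameter, its greatest solution approximates the satisfaction probability and all its greedy strategies are optimal. Optimistic Q-learning finds such strategies with high probability. We also determine the exact scope of these equations. The greatest solution can be made correct if, and only if, the rejecting loops of the automaton are closed under union. The least solution can be made correct if, and only if, the accepting loops are. All solutions can be made correct exactly for parity conditions.

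## 1 Introduction

Reinforcement learning optimizes numbers, while the requirements on a reactive system are more naturally written as ω-automata. The usual bridge between the two is the product of the environment with an automaton whose transitions carry rewards. A model-free learner keeps one estimate for each state–action pair of this product and solves a Bellman equation by sampling. Every state added to the automaton therefore adds a copy of the environment to the learner's table.

Deterministic Rabin automata seem well suited to this scheme, because positional strategies on the product are optimal, even against an adversary [5]. However, the first direct translation to rewards [20] turned out to be incorrect [7]. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [10] then showed that the failure is inherent. A memoryless translation for a convex aggregator requires both the accepting and the rejecting behaviors to be closed under union, and a Rabin condition guarantees this only for the rejecting ones. They conclude that some positional optimal strategies lie beyond the reach of RL.

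The available remedies add states. For a Markov decision process (MDP), a Rabin automaton with $k$ pairs can be replaced by a good-for-MDPs Büchi automaton made of $k+1$ copies. A Streett automaton can be replaced by $k+2$ copies, at the price of introducing an opponent [9]. Le et al. [15] avoid hyperparameters with a reward machine that records the transitions seen so far. For stochastic games, the established route goes through parity automata [8], and the conversion can have factorial cost [16].

In all these translations, the rewards are fixed before learning starts. Yet each update of Q-learning also has in hand an estimate $x$ of the value of the future, which it passes through an affine map $x\mapsto r+\lambda x$. *This paper asks which acceptance conditions can be learned without extra memory when that map is only required to be monotone.* We obtain three results.

- Every Rabin condition has such a translation, for MDPs and for turn-based stochastic games (Theorem 1). The maps are piecewise linear and depend only on the automaton transition and one hyperparameter. The leading digits of a value hold a probability, and its lower digits say which Rabin pairs are being pursued.
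- An optimistic form of Q-learning finds optimal positional strategies for this translation, with a finite-sample guarantee (Theorem 2).
- The two closure properties of [10] have separate meanings (Theorem 3). One governs the greatest solution of the Bellman equation and the other governs the least. For automata that are not of parity type, multiple solutions are unavoidable.

Several ingredients come from earlier work. Non-linear Bellman equations were proposed by van Hasselt et al. [11], and Kozachinskiy [14] used non-linear discounting to describe continuous positional payoffs. Their analyses rest on contraction, which Theorem 3 rules out for Rabin conditions. Separating priorities by orders of magnitude is familiar from parity objectives [3, 6, 8]. Our nesting of pairs follows the Rabin measures of Klarlund and Kozen [13], and Ohlmann [18] showed that monotone ordered structures characterize positionality in games without chance. Supermartingale certificates for ω-regular properties [1] do handle chance, using several functions side by side. What is new here is that a probability and a Rabin measure can share one real number, in a way that survives taking expectations and can be found by fixed-point iteration.

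Sections 2 and 3 recall automata and games. Section 4 presents the translation and the learning procedure. Section 5 characterizes the automata that have translations, and Sect. 6 concludes.

## 2 Omega-Automata and Their Closure Properties

A *deterministic automaton* $\mathcal A$ has a finite alphabet $\Sigma$, a finite set of states $Q$, an initial state $q_0$ from which all states are reachable, and a transition function $\delta:Q\times\Sigma\to Q$. We call its transitions *colors* and write $C=Q\times\Sigma$.

A *loop* is the set of colors on a nonempty closed walk. The acceptance condition declares each loop *accepting* or *rejecting*. A run is accepting if the colors that it takes infinitely often form an accepting loop. Acceptance conditions on states are a special case.

**Definition 1 (Types).** *An automaton is of* Rabin type *if there are pairs $\langle R_i,G_i\rangle_{1\le i\le k}$ of sets of colors such that a loop is accepting exactly when, for some $i$, it avoids $R_i$ and meets $G_i$. It is of* Streett type *if exchanging accepting and rejecting loops makes it of Rabin type. It is of* parity type *if there is a map $\pi:C\to\{0,\dots,k-1\}$ such that a loop is accepting exactly when the maximum of $\pi$ on it is odd.*

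We assume, without loss of generality, that $k\ge1$ and $R_i\cap G_i=\emptyset$.

**Definition 2 (Closure under Union).** *The accepting (rejecting) loops are* closed under union *if the union of any two accepting (rejecting) loops with a state in common is accepting (rejecting).*

In [10], closure is stated for sets of states. We use sets of transitions because our maps are attached to transitions.

**Proposition 1 ([4]).** *A deterministic automaton is of Rabin type if, and only if, its rejecting loops are closed under union. It is of Streett type if, and only if, its accepting loops are, and of parity type if, and only if, both are.*

## 3 Markov Decision Processes and Stochastic Games

A *game* has finitely many states, each labeled with a letter of $\Sigma$ and owned by player Max or player Min. The owner of $s$ picks an action $a$ from a finite nonempty set, and the next state is $s'$ with probability $p(s'|s,a)$. An *MDP* is a game in which Max owns every state. Strategies may randomize and may depend on the history. A strategy that does neither is *positional*.

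### 3.1 Optimal Strategies on the Product

The *product* of a game with $\mathcal A$ consists of the pairs $(s,q)$ reachable from the pair of initial states. If $s$ has label $L(s)$, then $(s,q)$ has color $(q,L(s))$, and action $a$ leads to $(s',\delta(q,L(s)))$ with probability $p(s'|s,a)$.

From now on, $S$ is the state set of the product and $c(s)$ is the color of $s\in S$. For $V:S\to\mathbb R$, we write
$$P_aV(s)=\sum_{s'}p(s'|s,a)V(s').$$
The operator $\operatorname{opt}_a$ is the maximum over actions at states of Max, and the minimum at states of Min. The *value* of $s$ is
$$\operatorname{val}(s)=\sup_\sigma\inf_\tau\Pr\nolimits_s^{\sigma,\tau}(\text{the run is accepting}),$$
where $\sigma$ and $\tau$ range over the strategies of Max and Min.

**Proposition 2 ([5, 17]).** *The supremum and the infimum may be exchanged. For a Rabin condition, Max has a positional strategy that is optimal from every state.*

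### 3.2 End Components

A *move* is a state–action pair. For a set $H$ of moves, $S(H)$ is the set of states that have a move in $H$. We call $H$ a *subarena* if all successors of its moves lie in $S(H)$. A nonempty, strongly connected subarena is an *end component*. The colors of an end component form a loop, and we call the component accepting or rejecting accordingly.

Under any strategies, the moves taken infinitely often almost surely form an end component [2]. Two end components that share a state have an end component as their union, so maximal ones have disjoint sets of states.

Let the product have $n$ states, at most $m$ actions per state, and least positive transition probability $p_{\min}$. Put
$$K=n\,(m/p_{\min})^n .$$
This constant enters our proofs only through the following standard estimates.

**Lemma 1.**

1. *Let $E$ be an end component, and let $P$ be the Markov chain on $S(E)$ that chooses uniformly among the moves of $E$. Its stationary distribution $\mu$ satisfies $\mu\ge1/K$. If $\gamma\ge0$ and $V\le PV+\gamma$ on $S(E)$, then $\max V-\min V\le K\gamma$ on $S(E)$.*
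2. *Let $H$ be a subarena, let $Z\subseteq S(H)$, and let $E_1,E_2,\dots$ be the maximal ones among the end components in $H$ that avoid $Z$. There is a function $h:S(H)\to[0,K]$, constant on each $S(E_j)$, such that $h(s)\ge1+P_ah(s)$ for every $(s,a)\in H\setminus\bigcup_jE_j$ with $s\notin Z$.*

*Proof.* (1) The chain is irreducible, and its positive entries are at least $p_{\min}/m$. From any state, a given state $t$ is thus visited within the next $n$ steps with probability at least $(p_{\min}/m)^n$. Hence all expected hitting and return times are at most $K$. The bound on return times gives $\mu(t)\ge1/K$. Optional stopping at the first visit to $t$ gives $V(s)\le V(t)+K\gamma$.

(2) Collapse each $S(E_j)$ to one state. Delete the moves of the $E_j$ and the moves at $Z$, and call a state terminal if it has no move left. The quotient has no end component, for one would lift to an end component that avoids $Z$ and is contained in no $E_j$. Under every positional choice of moves, a terminal state is therefore reached within $n$ steps with probability at least $p_{\min}^n$.

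Let $h$ be the maximal expected time to termination. It is attained by a positional choice, so $h\le K$, and it satisfies $h(s)=\max_a(1+P_ah(s))$ at nonterminal states [19]. Lifting $h$ to $S(H)$ completes the proof. □

## 4 Memoryless Bellman Translations for RL

**Definition 3 (Bellman Translation).** *A* memoryless Bellman translation *for $\mathcal A$ assigns to each color $c$ and each $\varepsilon\in(0,1/9]$ a bounded, continuous, nondecreasing map $f_c:\mathbb R\to\mathbb R$. Its* Bellman equation *on a product is $V=TV$, where*
$$TV(s)=f_{c(s)}\big(\operatorname{opt}_aP_aV(s)\big).\tag{1}$$
*A strategy of Max is* greedy *for $V$ if it only plays actions that maximize $P_aV(s)$.*

The maps do not depend on the game, and we leave $\varepsilon$ implicit. One may read $f_c(x)-x$ as the reward for color $c$ when the future is estimated to be worth $x$. Discounted and variable-discounted sums correspond to $f_c(x)=r_c+\lambda_cx$ with $0\le\lambda_c<1$, truncated outside a sufficiently large interval.

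The operator $T$ is monotone and bounded. By Tarski's theorem, (1) has a least solution $\underline V$ and a greatest solution $\overline V$, and $W\le TW$ implies $W\le\overline V$.

### 4.1 A Translation for Rabin Conditions

Fix Rabin pairs $\langle R_i,G_i\rangle_{1\le i\le k}$ and a *depth* $\ell\ge1$. For each *level* $d\ge1$, we define a width, a penalty, and a bonus:
$$w_d=\varepsilon^{3d-2},\qquad r_d=\varepsilon^{3d-1},\qquad \gamma_d=\varepsilon^{3d}.$$
The *step cost* is $\theta=w_{\ell+1}$.

The *cells* of level $d$ are the intervals $[jw_d,(j+1)w_d)$ for $j\in\mathbb Z$. The $j$-th cell has *index* $1+(j\bmod k)$. Neighboring cells are separated by the *fence*
$$t_d(x)=\max\{-r_d,\ 8\varepsilon\operatorname{dist}(x,w_d\mathbb Z)-2r_d\}.$$
The fence equals $-r_d$ within $w_d/8$ of a cell boundary. It is positive only at distance more than $w_d/4$ from the boundaries, and it is at least $r_d$ within $w_d/8$ of the midpoint of a cell.

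Put $g_{\ell+1}(c,x)=0$. For $d=\ell,\dots,1$, let $i$ be the index of the level-$d$ cell that contains $x$, and put
$$g_d(c,x)=\begin{cases}-r_d&\text{if }c\in R_i,\\ \min\{t_d(x),\gamma_d\}&\text{if }c\in G_i,\\ \min\{t_d(x),g_{d+1}(c,x)\}&\text{otherwise.}\end{cases}$$
Thus the position of $x$ selects a pair. That pair judges the colors it mentions and passes the others to the next level.

**Definition 4 (Rabin Translation).** *Let $\operatorname{clip}(y)=\max\{0,\min\{1,y\}\}$. The* Rabin translation of depth $\ell$ *is*
$$f_c(x)=\operatorname{clip}\big(x+g_1(c,x)\big)-\theta .$$

By downward induction, $-r_d\le g_d\le\gamma_d$ and $g_d(c,\cdot)$ is $8\varepsilon$-Lipschitz. Indeed, it is $8\varepsilon$-Lipschitz on each cell, and it equals $-r_d$ around every cell boundary. So $f_c$ is nondecreasing and $(1+8\varepsilon)$-Lipschitz, with values in $[-\theta,1-\theta]$. We abbreviate $f_{c(s)}$ to $f_s$ and $g_d(c(s),x)$ to $g_d(s,x)$.

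*Example 1.* Take the one-state automaton over $\{a,b\}$ with pairs $\langle\{b\},\{a\}\rangle$ and $\langle\{a\},\{b\}\rangle$. The loops $\{a\}$ and $\{b\}$ are accepting, and their union is rejecting. In the middle of a level-1 cell of index 1, the letter $a$ earns $\varepsilon^3$ and $b$ costs $\varepsilon^2$. In a cell of index 2, their roles are exchanged.

Now iterate (1) from the estimate 1. On a self-loop labeled $a$, the estimate falls until a cell of index 1 holds it, within $O(\varepsilon)$ of 1. On a self-loop labeled $b$, a cell of index 2 does the same. On a cycle with both letters, no cell holds the estimate, and it falls to about 0.

**Theorem 1.** *Use the Rabin translation of depth $k$ on a game, or that of depth 1 on an MDP. If $\varepsilon\le1/(9kK)$, then*
$$\operatorname{val}-9kK\varepsilon\ \le\ \overline V\ \le\ \operatorname{val}+2\varepsilon ,$$
*and every strategy that is greedy for $\overline V$ guarantees acceptance with probability at least $\operatorname{val}(s)-11kK\varepsilon$ from every state $s$. Moreover, there is an $\varepsilon_0>0$, depending on the product, such that for $\varepsilon<\varepsilon_0$ every greedy strategy is optimal from every state.*

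The theorem covers all greedy strategies, so ties may be broken arbitrarily. For the rest of Sect. 4, we assume $\varepsilon\le1/(9kK)$.

### 4.2 Soundness

Call $V$ a *certificate* on a subarena $H$ if, for all $(s,a)\in H$,
$$V(s)<\operatorname{clip}\big(P_aV(s)+g_1(s,P_aV(s))\big).\tag{2}$$
The right-hand side is $f_s(P_aV(s))+\theta$. Since $g_1\le\gamma_1$, the positive part $V^+=\max\{V,0\}$ of a certificate satisfies
$$V^+(s)\le P_aV^+(s)+\gamma_1\qquad\text{for all }(s,a)\in H.\tag{3}$$

The next lemma shows why averaging does not corrupt the lower digits. On an end component, a certificate varies so little that all states use the same cell, and hence agree on a pair.

**Lemma 2.** *If $V$ is a certificate on $H$ and $E\subseteq H$ is a rejecting end component, then $V\le\varepsilon$ on $S(E)$.*

*Proof.* Take $P$ and $\mu$ from Lemma 1(1), and put $x_s=PV(s)$. Some move $(s,a)\in E$ has $P_aV(s)\le x_s$. By monotonicity, $V(s)<\operatorname{clip}(x_s+g_1(s,x_s))$.

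Suppose that $V$ exceeds $\varepsilon$ somewhere on $S(E)$. By (3) and Lemma 1(1), $V^+>\varepsilon-K\gamma_1>0$ throughout $S(E)$. So $V$ is positive there, and clipping at 0 plays no role. The following statement therefore holds for $d=1$:
$$V(s)<x_s+g_d(s,x_s)\qquad\text{for all }s\in S(E).\tag{$*_d$}$$
Whenever $(*_d)$ holds, averaging it with respect to $\mu$ gives
$$\sum_s\mu(s)\,g_d(s,x_s)>0.\tag{4}$$
This is impossible for $d=\ell+1$. It thus suffices to derive $(*_{d+1})$ from $(*_d)$ for $d\le\ell$.

By (4), some state $s$ has $t_d(x_s)\ge g_d(s,x_s)>0$. This $x_s$ is more than $w_d/4$ away from every boundary of level $d$. By $(*_d)$ and Lemma 1(1), the values of $V$ on $S(E)$ lie in an interval of length at most $K\gamma_d<w_d/4$, and so do their averages. Hence all the $x_s$ lie in one cell of level $d$. Let $i$ be its index.

If $E$ had a color in $R_i$, the sum in (4) would be at most $\gamma_d-r_d/K<0$. So $E$ has no such color. Being rejecting, it has no color in $G_i$ either. Thus $g_d(s,x_s)\le g_{d+1}(s,x_s)$ for all $s\in S(E)$, which gives $(*_{d+1})$. □

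**Lemma 3.** *Let $V$ be a certificate on $H$. If both players use only moves of $H$, then the run from $s\in S(H)$ is accepting with probability at least $V(s)-2\varepsilon$.*

*Proof.* Take $E_j$ and $h$ from Lemma 1(2) with $Z=\emptyset$. Obtain $\widehat V$ from $V^+$ by replacing its values on each $S(E_j)$ with their minimum. By (3) and Lemma 1(1),
$$V^+-K\gamma_1\le\widehat V\le V^+ .$$
Put $Y=\widehat V-(K+1)\gamma_1h$. This function is constant on each $S(E_j)$, so $Y(s)=P_aY(s)$ for the moves of $E_j$. Every other move of $H$ satisfies $\widehat V(s)\le P_a\widehat V(s)+(K+1)\gamma_1$ and $h(s)\ge1+P_ah(s)$, and hence $Y(s)\le P_aY(s)$. So $Y$ is a bounded submartingale along the run.

Almost surely, the moves taken infinitely often form an end component $E$. It lies in some $E_j$, so $Y$ is eventually constant. Since $Y\le V^+$, this constant is at most 1. By Lemma 2, it is at most $\varepsilon$ if $E$ is rejecting. Therefore $Y(s)\le\Pr_s(\text{accepting})+\varepsilon$. Finally,
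$$V(s)-Y(s)\le K\gamma_1+K(K+1)\gamma_1\le3K^2\varepsilon^3\le\varepsilon.\qquad\square$$

### 4.3 Completeness

We now construct a function $W\le TW$ that lies just below $\operatorname{val}$. Say that $W$ is *$d$-supported* at a move $(s,a)$ if
$$W(s)\le P_aW(s)+g_d(s,P_aW(s))-\theta .$$
Call an end component $E$ *$d$-placeable* if, for every $y\in\mathbb R$, some $W:S(E)\to[y-kw_d,\,y+kw_d]$ is $d$-supported at all moves of $E$.

**Lemma 4.** *Let $1\le d\le\ell+1$, let $H$ be a subarena, and let $Z\subseteq S(H)$. Suppose that every end component in $H$ that avoids $Z$ is $d$-placeable. Let $v$ satisfy $v(s)\le P_av(s)$ for all $(s,a)\in H$. Then there is a function $W$ on $S(H)$ with*
$$v-9kKw_d\le W\le v-\theta$$
*that is $d$-supported at every $(s,a)\in H$ with $s\notin Z$.*

*Proof.* Take $E_j$ and $h$ from Lemma 1(2), and put $y=v-4kw_d(1+h)$. By Lemma 1(1) with $\gamma=0$, the function $v$ is constant on each $S(E_j)$, and hence so is $y$. On $S(E_j)$, let $W$ be the function that placeability provides for this constant. Elsewhere, let $W=y$.

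We have $|W-y|\le kw_d$. This gives the stated bounds, because $0\le h\le K$, $K\ge1$, and $\theta\le w_d$. The moves of the $E_j$ are $d$-supported by construction. For any other move with $s\notin Z$,
$$W(s)-P_aW(s)\le y(s)-P_ay(s)+2kw_d\le-2kw_d\le-r_d-\theta .$$
This suffices because $g_d\ge-r_d$. □

**Lemma 5.** *Let $1\le d\le\ell$, and let $E$ be an end component with no color in $R_i$. If every end component in $E$ with no color in $G_i$ is $(d+1)$-placeable, then $E$ is $d$-placeable.*

*Proof.* Given $y$, choose the midpoint $z$ of a level-$d$ cell of index $i$ with $|z-y|\le kw_d/2$. Apply Lemma 4 at level $d+1$, with $H=E$, with $v$ constantly $z$, and with $Z$ the set of states of $E$ colored in $G_i$. Since $9kKw_{d+1}\le\gamma_d$, we obtain a function $W$ with
$$z-\gamma_d\le W\le z-\theta .$$
As $\gamma_d\le w_d/8$, we have $|W-y|\le kw_d$.

Let $(s,a)\in E$ and $x=P_aW(s)$. Then $x$ is within $w_d/8$ of $z$, so it lies in the chosen cell and $t_d(x)\ge r_d\ge\gamma_d$. If $s\notin Z$, then $g_d(s,x)=g_{d+1}(s,x)$, so the move is $d$-supported because it is $(d+1)$-supported. If $s\in Z$, then $g_d(s,x)=\gamma_d$, and
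$$x+\gamma_d-\theta\ge z-\theta\ge W(s).\qquad\square$$

*Proof (of Theorem 1).* Let $\sigma$ be an optimal positional strategy of Max, and let $H_\sigma$ consist of its moves and all moves of Min. Optimality and prefix independence give $\operatorname{val}(s)\le P_a\operatorname{val}(s)$ on $H_\sigma$. Let $Z=\{s:\operatorname{val}(s)=0\}$.

Every end component in $H_\sigma$ that avoids $Z$ is accepting. Otherwise, Min could choose uniformly among its moves and defeat $\sigma$ almost surely from a state of positive value. We claim that all these components are 1-placeable.

In an MDP, such a component has one move per state, so it contains no smaller end component. Lemma 5 applies with $d=1$ to any pair that accepts it, and the hypothesis on subcomponents is vacuous.

In a game, we have $\ell=k$. Call an index $i$ *idle* in $E$ if $E$ has no color in $R_i\cup G_i$. We show, for $d=k+1,\dots,1$, that each of our components with at least $d-1$ idle indices is $d$-placeable. For $d=k+1$ there is no such component, since it would be rejecting. For $d\le k$, let pair $i$ accept $E$. Then $i$ is not idle in $E$, but it is idle in every subcomponent without a color in $G_i$. These subcomponents have at least $d$ idle indices, so they are $(d+1)$-placeable. Lemma 5 completes the induction and proves the claim.

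Lemma 4, with $d=1$, $H=H_\sigma$, and $v=\operatorname{val}$, now gives a function $W$ with
$$\operatorname{val}-9kK\varepsilon\le W\le\operatorname{val}-\theta .$$
Let $(s,a)\in H_\sigma$ and $x=P_aW(s)$. If $s\in Z$, then $W(s)\le-\theta\le f_s(x)$. Otherwise, $W(s)+\theta\le\min\{1,x+g_1(s,x)\}$, so again $W(s)\le f_s(x)$. Since $H_\sigma$ contains one move at each state of Max and all moves of Min, we get $W\le TW$. Hence $\overline V\ge\operatorname{val}-9kK\varepsilon$.

Call a set of moves a *restriction* if it contains all moves of Min and at least one move at each state of Max. For a restriction $H$, let $\operatorname{low}_H(s)$ be the infimum of the acceptance probability from $s$ over all pairs of strategies that stay in $H$. Clearly, $\operatorname{low}_H\le\operatorname{val}$.

Let $H$ be the restriction to the greedy moves. On $H$ we have $\overline V(s)\le f_s(P_a\overline V(s))$. Because $\theta>0$, this makes $\overline V$ a certificate on $H$. Lemma 3 gives
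$$\operatorname{val}\ge\operatorname{low}_H\ge\overline V-2\varepsilon\ge\operatorname{val}-11kK\varepsilon .\tag{5}$$

There are finitely many restrictions. Let $\Delta$ be the least positive number of the form $\operatorname{val}(s)-\operatorname{low}_{H'}(s)$ for a restriction $H'$, or 1 if there is none. For $\varepsilon<\varepsilon_0=\Delta/(11kK)$, inequality (5) forces $\operatorname{low}_H=\operatorname{val}$. □

*Remark 1.* Suppose that all transition probabilities are multiples of $1/D$. The number $1-\operatorname{low}_H(s)$ is the maximal probability of reaching a rejecting end component within $H$. A positional choice of moves attains it, so by Cramer's rule it is a fraction with denominator at most $(2D)^n$. Since $\operatorname{val}=\operatorname{low}_{H_\sigma}$, we get $\Delta\ge(2D)^{-2n}$. Thus $\log(1/\varepsilon_0)=O(n\log(2mD)+\log k)$.

### 4.4 Model-Free Learning

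Since $T$ need not be a contraction, the usual convergence theorem for Q-learning does not apply. Lemma 3, however, asks only for a certificate. One can be found by combining the phases of Kearns and Singh [12] with the optimistic, decreasing updates of delayed Q-learning [21].

Let the product have $M$ moves, and fix an error probability $\beta\in(0,1)$. Put
$$\eta=\theta/7,\qquad J=\lceil2M/\eta\rceil+1,\qquad N=\left\lceil\frac{\ln(2MJ/\beta)}{2\eta^2}\right\rceil .$$
The learner keeps a table $X$ with one entry per move, initially 1. Write $V_X(s)=f_s(\operatorname{opt}_aX(s,a))$. We assume, as usual, that every move can be sampled repeatedly. Each *phase* has three steps.

1. For each move $(s,a)$, observe $N$ fresh successors $s'$, and let $y(s,a)$ be the mean of $V_X(s')$.
2. Decrease by $\eta$ every entry with $X(s,a)\ge y(s,a)+2\eta$.
3. If no entry changed, stop and return $X$.

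Only a running sum and a counter per move are needed besides the table. No transition probabilities are stored.

**Theorem 2.** *The procedure stops after at most $J$ phases. With probability at least $1-\beta$, all conclusions of Theorem 1 hold with $V_X$ in place of $\overline V$, and with the strategies that only play maximizers of $X(s,\cdot)$ in place of the greedy ones.*

*Proof.* A decreased entry is at least $y(s,a)+\eta>-1$. Each entry is therefore decreased at most $2/\eta$ times, which bounds the number of phases.

The samples $V_X(s')$ lie in an interval of length 1. Apply Hoeffding's inequality conditionally on the earlier phases, and take a union bound. With probability at least $1-\beta$, we have $|y(s,a)-P_aV_X(s)|\le\eta$ for all moves in all phases. Assume that this event occurs.

We show that $X(s,a)\ge P_a\overline V(s)$ holds throughout. It holds initially. While it holds, $V_X\ge T\overline V=\overline V$. An entry that is decreased ends up at least $y(s,a)+\eta\ge P_aV_X(s)\ge P_a\overline V(s)$, so the invariant is kept.

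At termination, $X(s,a)<P_aV_X(s)+3\eta$ for all moves. Let $H$ be the restriction to the maximizers of $X$. For $(s,a)\in H$, monotonicity and the Lipschitz bound give
$$V_X(s)\le f_s(X(s,a))\le f_s(P_aV_X(s))+6\eta<f_s(P_aV_X(s))+\theta .$$
So $V_X$ is a certificate on $H$. Since $V_X\ge\overline V$, Lemma 3 yields (5) with $V_X$ in place of $\overline V$, and the conclusions follow as before. □

*Remark 2.* Each table entry takes one of $O(1/\theta)$ values, so it needs $O(\ell\log(1/\varepsilon))$ bits. By Remark 1, polynomially many bits suffice for exact optimality, even in games. Up to logarithmic factors, the number of samples is $M^2\theta^{-3}$. Here $\theta=\varepsilon^4$ for MDPs and $\theta=\varepsilon^{3k+1}$ for games.

## 5 Conditions for Bellman Translations

The Rabin translation has slopes greater than 1, and it relies on selecting the greatest solution. We now show that both features are necessary.

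**Definition 5 (Correctness).** *A memoryless Bellman translation is* correct from above *if, on the product with every MDP, $\overline V\to\operatorname{val}$ as $\varepsilon\to0$. It is* correct from below *if the same holds for $\underline V$.*

**Theorem 3.** *Let $\mathcal A$ be a deterministic automaton.*

1. *It has a translation that is correct from above if, and only if, its rejecting loops are closed under union.*
2. *It has a translation that is correct from below if, and only if, its accepting loops are closed under union.*
3. *The following are equivalent: (a) some translation is correct both from above and from below; (b) some translation by 1-Lipschitz maps is correct from above; (c) $\mathcal A$ is of parity type.*

*In each case, the translation can be chosen to be correct on all games.*

The proof uses a small family of MDPs. Let $u_1,\dots,u_j$ be nonempty closed walks of $\mathcal A$ from a state $q$. Their *flower* is a deterministic MDP with one path for each $u_i$, whose states are labeled with the letters of $u_i$. At the end of any path, Max chooses which path to enter next. If $q\ne q_0$, an initial path spells a word that takes $\mathcal A$ to $q$. Otherwise, the MDP starts at the beginning of $u_1$.

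For a walk $u=c_1\cdots c_l$, write $f_u=f_{c_1}\circ\dots\circ f_{c_l}$. A solution of (1) on the flower is determined, monotonically, by the maximum $x$ of its values at the first states of the paths for $u_1,\dots,u_j$. The solutions thus correspond, in order, to those of
$$x=\max_if_{u_i}(x).\tag{6}$$

Let $\operatorname{lo}(u)$ and $\operatorname{hi}(u)$ be the least and greatest fixed points of $f_u$. Then
$$x<\operatorname{lo}(u)\ \Rightarrow\ f_u(x)>x,\qquad x>\operatorname{hi}(u)\ \Rightarrow\ f_u(x)<x.\tag{7}$$
Consider the flower of $u$ alone. Correctness from above makes $\operatorname{hi}(u)$ tend to 1 if the loop of $u$ is accepting, and to 0 otherwise. Correctness from below does the same for $\operatorname{lo}(u)$.

*Proof (of Theorem 3).* Two loops with a common state are traced by closed walks $u$ and $v$ from that state, and their union is traced by $uv$.

(1) Sufficiency follows from Proposition 1 and Theorem 1. For necessity, suppose that $u$ and $v$ are rejecting and $uv$ is accepting. Their flower has value 1, so the greatest solution of (6) tends to 1. But that solution is a fixed point of $f_u$ or of $f_v$. It is therefore at most $\max\{\operatorname{hi}(u),\operatorname{hi}(v)\}$, which tends to 0.

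(2) For necessity, suppose that $u$ and $v$ are accepting and $uv$ is rejecting. For small $\varepsilon$, the point $x=\operatorname{lo}(uv)$ lies below both $\operatorname{lo}(u)$ and $\operatorname{lo}(v)$. By (7),
$$x=f_u(f_v(x))\ge f_u(x)>x,$$
a contradiction.

For sufficiency, the complement of $\mathcal A$ is of Rabin type, say with $k$ pairs. Let $f$ be its Rabin translation of depth $k$, and put $f^*_c(x)=1-f_c(1-x)$. Given a game, exchange the two players and complement the objective. By Proposition 2, the new game has value $1-\operatorname{val}$. The map $V\mapsto1-V$ is an order-reversing bijection from the solutions for $f$ on the new game to those for $f^*$ on the original one. By Theorem 1, the least solution for $f^*$ tends to $\operatorname{val}$.

(3) Parts 1 and 2, with Proposition 1, show that (a) implies (c).

Assume (b). The rejecting loops are closed under union by part 1. Let $u$ and $v$ be accepting, and put $x=\min\{\operatorname{hi}(u),\operatorname{hi}(v)\}$. Since $f_u$ is 1-Lipschitz,
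$$f_u(x)\ge\operatorname{hi}(u)-(\operatorname{hi}(u)-x)=x,$$
and likewise $f_v(x)\ge x$. Hence $f_{uv}(x)\ge x$, and (7) gives $\operatorname{hi}(uv)\ge x$. As $x\to1$, the walk $uv$ is accepting. This proves (c).

Finally, assume (c). We use the known translation of parity games [8]. Put $\lambda_c=\varepsilon^{k-\pi(c)}$ and
$$f_c(x)=(1-\lambda_c)\operatorname{clip}(x)+\lambda_c\,(\pi(c)\bmod2).$$
These maps are contractions. The unique solution of (1) is the value of the game that stops at color $c$ with probability $\lambda_c$, and is then won by Max exactly when $\pi(c)$ is odd. By [8], this value tends to the value of the parity game as $\varepsilon\to0$. Both (a) and (b) follow. □

When the accepting loops are not closed under union, each member of a family of pairwise incompatible loops needs a solution of its own.

**Proposition 3.** *Let $u_1,\dots,u_j$ be accepting closed walks from one state, with $u_iu_{i'}$ rejecting for all $i\ne i'$. For every translation that is correct from above and all small $\varepsilon$, the Bellman equation of their flower has at least $j$ distinct solutions. In the $i$-th, entering $u_i$ is the only greedy choice.*

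*Proof.* Put $x_i=\operatorname{hi}(u_i)$. For $i'\ne i$ and small $\varepsilon$, we have $x_i>\operatorname{hi}(u_{i'}u_i)$. So (7) gives
$$f_{u_{i'}}(x_i)=f_{u_{i'}u_i}(x_i)<x_i=f_{u_i}(x_i).$$
Thus $x_i$ solves (6) with $i$ as its only maximizer. In particular, the $x_i$ are distinct. □

*Remark 3.* Proposition 3 explains how Theorem 1 coexists with the impossibility result of [10]. That result ranks all strategies by one expected aggregate, and then mixes strategies that dwell in different accepting loops. Equation (1) does not come from such a ranking. The greedy strategies for any one solution may still be mixed freely, but the strategies for incompatible loops belong to different solutions.

Table 1 collects the results.

**Table 1.** What a memoryless Bellman translation can guarantee for each type of automaton. The last column recalls whether the type admits memoryless reward translations for convex aggregators [10].

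| Type | Loops closed under union | Correct solution | Greedy strategies optimal | Reward translation |
|---|---|---|---|---|
| parity | accepting and rejecting | the unique one | yes | yes |
| Rabin | rejecting | the greatest | yes | no |
| Streett | accepting | the least | no | no |

For Streett conditions, the equation yields the satisfaction probabilities without extra states. It cannot make all greedy strategies optimal, because positional strategies do not suffice for these conditions.

## 6 Conclusion

Rabin automata entered RL from probabilistic model checking [20]. The failure of the direct translation [7] led to good-for-MDPs and parity automata, and the impossibility theorem of [10] explained why rewards fixed in advance need their additional states. We have shown that a reward that can read the current estimate does not need them. On the product with a Rabin automaton, one scalar equation determines the values and optimal positional strategies, and these can be learned without a model, even against an adversary. The two closure properties decide whether such an equation can be solved from above or from below.

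The saving in states is paid for in precision. The threshold $\varepsilon_0$ that we prove may be exponentially small in the size of the product, and our sample bound for games is exponential in the number of pairs. We have not evaluated the method experimentally, and its reliance on low-order digits may suit function approximation poorly. On the theoretical side, we do not know whether the connection extends beyond ω-regular objectives. Does every prefix-independent objective that is positional in finite stochastic games have a scalar monotone Bellman equation? A positive answer would be a stochastic counterpart of Ohlmann's characterization [18].
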